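\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\newcommand{\XX}{{\mathfrak X}}
\newcommand{\T}{{\mathbf T}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\p}{{\mathcal P}}
\newcommand{\E}{{\mathcal E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\title[Moments of Markovian stick-breaking priors]{On the moments of Markovian stick-breaking priors:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{LS}, Lippitt and Sethuraman expressed the joint moments of the Markovian stick-breaking measure $\nu=\sum_{j\geq 1}P_j\delta_{T_j}$ as averages of products of resolvents. Here $\{P_j\}$ is a GEM$(\theta)$ sequence and $\{T_j\}$ is an independent Markov chain on a finite or countable space. The purpose of this note is to give a short proof of their formula. When a mean of $\nu$ is centered at its first atom, breaking off the first stick becomes multiplication by an independent factor. The moments of this factor give a two-term recursion, and the formula follows by comparing coefficients. The proof works directly from the definition and needs no summation identity, continuous-time process or transform.
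\end{abstract}

\maketitle

\section{Introduction}

Let $\XX$ be a finite or countable set, $\mu$ a probability measure on $\XX$, and $\theta>0$. The Dirichlet process with parameters $(\theta,\mu)$, a basic prior in Bayesian nonparametrics \cite{Ferguson}, can be realized as
$$\nu=\sum_{j\geq 1}P_j\delta_{T_j},$$
with GEM$(\theta)$ weights $\{P_j\}$ and, independently, i.i.d.\ atoms $\{T_j\}$ drawn from $\mu$ (cf.\ \cite{JS}). Dietz, Lippitt and Sethuraman \cite{DLS} let the atoms form a stationary Markov chain with kernel $Q=I+G/\theta$, where $G$ is a generator matrix. The resulting `Markovian stick-breaking' measures describe occupation laws of certain time-inhomogeneous chains \cite{DS}, \cite{DLS}, and stationary states in models of gene expression \cite{LST}.

Lippitt and Sethuraman \cite{LS} proposed these measures as priors. Their main result, \cite[Theorem 4]{LS}, gives all joint moments of $\nu$ in terms of the resolvents $(I-G/j)^{-1}$, and their posterior computations rest on it. Its proof takes several pages of nested inductions. For finite state spaces, related resolvent formulas have been obtained in continuous time by Herbach \cite{Herbach} and, recently, by Jiang, Jing, Liu and Wang \cite{JJLW}.

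We give a proof of the full result, restated below as Theorem \ref{thm_moments}, which rests on one observation. Let $W=\int f\,d\nu$, and let $W^*$ be the same quantity formed after discarding the first stick and atom. Given $T_1=x$,
$$W-f(x)=(1-P_1)\big(W^*-f(x)\big),$$
and the two factors are independent. So the $j$th moments of $W$ and $W^*$ \emph{about the point $f(x)$} differ only by the factor $\theta/(\theta+j)$. By linearity, this gives a two-term recursion for the ordinary moments (Proposition \ref{prop_rec}), from which the theorem can be read off. The formula is due to \cite{LS}, and recursions of this form appear in \cite{Herbach}, \cite{JJLW}. Our contribution is the derivation.

The note is arranged as follows. Section \ref{def_section} fixes notation, and Section \ref{results_section} states the theorem with two consequences. Section \ref{context_section} compares the argument with earlier work. The whole proof is in Section \ref{proof_section}.

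\section{Definition of the stick-breaking measure}
\label{def_section}

Functions on $\XX$ are regarded as column vectors, and matrices act on the space $\ell^\infty(\XX)$ of bounded functions. Inverses are taken on this space. As in \cite{LS}, matrix products are ordered from right to left,
$$\prod_{j=1}^kM_j=M_kM_{k-1}\cdots M_1,$$
and equal $I$ when $k=0$. We write $\vec 1$ for the constant function $1$ and $e_x$ for the indicator of $x\in \XX$. The diagonal matrix with entries $f(x)$ is denoted $D(f)$, and $D(A)=D(1_A)$ for $A\subseteq\XX$. For a measure $\nu$, we put $\nu(f)=\int f\,d\nu$.

\begin{defi}[Generator]
A generator matrix on $\XX$ is a real matrix $G$ with nonnegative off-diagonal entries, zero row sums, and $\theta^G:=\sup_x|G_{xx}|<\infty$.
\end{defi}

Throughout, we fix $\theta>0$ with $\theta\geq\theta^G$, so that $Q=I+G/\theta$ is stochastic.

\begin{defi}[Markovian stick-breaking measure]
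\label{def_msb}
Let $X_1,X_2,\ldots$ be i.i.d.\ Beta$(1,\theta)$ variables, with density $\theta(1-u)^{\theta-1}$ on $(0,1)$. Let $\T=(T_j)_{j\geq1}$ be a Markov chain with kernel $Q$, independent of these variables. Set
\begin{equation}
\label{eq_nu}
P_j=X_j\prod_{i=1}^{j-1}(1-X_i)\quad\text{and}\quad \nu=\sum_{j\geq1}P_j\delta_{T_j}.
\end{equation}
We write $\p_x$ and $\E_x$ for probability and expectation when the chain starts from $T_1=x$.
\end{defi}

The sequence $\P=(P_j)_{j\geq 1}$ is the GEM$(\theta)$ sequence. The mass remaining after $N$ breaks, $\prod_{i\leq N}(1-X_i)$, decreases in $N$ and has mean $(\theta/(\theta+1))^N$, so $\nu$ is a.s.\ a probability measure.

In \cite{LS}, $G$ is irreducible and positive recurrent, and $T_1$ has the stationary distribution $\mu$. The law of $(\nu,T_1)$ is then called MSB$(G)$. In that case every $\mu_x$ is positive and $\E[\,\cdot\,|\,T_1=x]=\E_x[\,\cdot\,]$.

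\section{Results on moments}
\label{results_section}

For $\vec k\in\{0,1,2,\ldots\}^n$ with $k=k_1+\cdots+k_n$, let $\mathbb S(\vec k)$ be the set of words $\sigma\in\{1,\ldots,n\}^k$ in which each letter $i$ occurs exactly $k_i$ times. There are $\#\mathbb S(\vec k)=k!/(k_1!\cdots k_n!)$ such words.

\begin{theorem}
\label{thm_moments}
Let $G$ be a generator matrix on $\XX$, and let $\nu$ be as in Definition \ref{def_msb}. For all $A_1,\ldots,A_n\subseteq\XX$, $x\in\XX$ and $\vec k\in\{0,1,2,\ldots\}^n$,
\begin{equation}
\label{eq_main}
\E_x\left[\prod_{i=1}^n\nu(A_i)^{k_i}\right]=\frac1{\#\mathbb S(\vec k)}\sum_{\sigma\in\mathbb S(\vec k)}e_x^T\left[\prod_{j=1}^k\Big((I-G/j)^{-1}D(A_{\sigma_j})\Big)\right]\vec 1.
\end{equation}
\end{theorem}

Theorem 4 of \cite{LS} is the case where $G$ is irreducible and positive recurrent and the sets are disjoint. Our proof, in Section \ref{proof_section}, needs none of these assumptions.

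We first recover the fact, known from \cite{DLS} and \cite{LS}, that the choice of $\theta$ is immaterial.

\begin{corr}
\label{cor_law}
The law of $\nu$ under $\p_x$ depends only on $G$ and $x$.
\end{corr}

\begin{proof}
The variables $\nu(\{y\})$, $y\in\XX$, are bounded, so their joint law is determined by their joint moments. The right side of \eqref{eq_main} does not involve $\theta$.
\end{proof}

For computation, the following form is convenient. Let $v(\vec k)$ be the vector whose $x$th entry is the left side of \eqref{eq_main}, and let $\vec k^{(i)}$ be $\vec k$ with its $i$th entry lowered by one.

\begin{corr}
\label{cor_rec}
We have $v(\vec 0)=\vec 1$ and, for $k\geq1$,
$$v(\vec k)=(I-G/k)^{-1}\sum_{i:\,k_i>0}\frac{k_i}{k}\,D(A_i)\,v(\vec k^{(i)}).$$
\end{corr}

\begin{proof}
Group the words in \eqref{eq_main} by their last letter $\sigma_k=i$, and use $\#\mathbb S(\vec k^{(i)})/\#\mathbb S(\vec k)=k_i/k$.
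\end{proof}

The posterior moments found in \cite{LS} are ratios of prior moments. By Corollary \ref{cor_rec}, a prior moment can be computed from a table of $\prod_i(k_i+1)$ vectors, without listing the words in $\mathbb S(\vec k)$.

\section{On the relation to earlier arguments}
\label{context_section}

We describe here the other routes to \eqref{eq_main} that we know of, and what our proof shares with them. Nothing in this section is used in the proof.

\medskip\noindent{\bf First-step expansion.}
Splitting off the first stick goes back to J.~Sethuraman \cite{JS}, and is a familiar source of moment recursions when the atoms are i.i.d.; see, for instance, Hjort \cite{Hjort}. The proof in \cite{LS} starts from this splitting, as ours does, and then expands binomially. This expresses a moment through lower moments of many orders, with Gamma function coefficients. The resulting recursion is solved by an induction for one set, then a double induction on $n$ and $\vec k$, with the help of a summation lemma proved by a further induction. With our centering at the first atom, these sums never arise, and only two consecutive orders appear.

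\medskip\noindent{\bf Discounted occupation times.}
The shortest earlier argument we know of is that of Jiang, Jing, Liu and Wang \cite[Section 2.2]{JJLW}. For a continuous-time chain $Z$ on an orbit of a finite reflection group, they write the moments of a linear functional of $\int_0^\infty e^{-t}Z_t\,dt$ as resolvent products by ordering the times in a multiple integral. This is the method of Kac's moment formula (cf.\ Fitzsimmons and Pitman \cite{FP}), and it adapts to the present setting. To reach the measure \eqref{eq_nu} in this way, one must
\begin{enumerate}
\item map the break points by a logarithm to a Poisson process;
\item show that $\T$, run on this clock, is a chain $Z$ with semigroup $e^{tG}$, and that $\nu=\int_0^\infty e^{-t}\delta_{Z_t}\,dt$;
\item order a $k$-fold integral, apply the Markov property at $k$ times, and change variables to the time increments;
\item identify the Laplace transform of the semigroup with the resolvent.
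\end{enumerate}
These steps lead to \eqref{eq_power} below. We reach the same identity from a single step of the discrete chain and a single one-variable integral. The last step, passing between powers of linear functionals and mixed moments, is standard polarization and is common to both routes; see also \cite[Corollary 3.10]{LST}.

One could also start from the theorem of Pitman and Yakubovich \cite{PY} that the gaps between order statistics of a GEM$(\theta)$ sample are independent geometric variables. The main work would then lie in that theorem.

\medskip\noindent{\bf Stationary equations.}
For finite $\XX$, Herbach \cite[Proposition 4.2 and Corollary 4.3]{Herbach} derives an adjoint form of our recursion \eqref{eq_rec} from a differential equation for the Laplace transform of a stationary piecewise deterministic process. This is the exponential zig-zag process studied by Bouguet and Cloez \cite{BC}. Its stationary law is identified with a Markovian stick-breaking law in \cite[Theorem 3.7]{LST}, by combining limit theorems from \cite{BC} and \cite{DLS}. Our identity \eqref{eq_poly} can be read as the stationarity equation for this process, driven by the time reversal of $G$. Here it comes straight from \eqref{eq_nu}, without the process or the limit theorems.

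\section{Proof of Theorem \ref{thm_moments}}
\label{proof_section}

Three elementary facts will be used.

\vskip .1cm
{\it Fact 1.} For $j\geq0$, we have $\E_x\big[(1-X_1)^j\big]=\int_0^1\theta(1-u)^{\theta+j-1}\,du=\theta/(\theta+j)$.

\vskip .1cm
{\it Fact 2.} Let $\nu^*$ be built by \eqref{eq_nu} from the shifted sequence $(X_{j+1},T_{j+1})_{j\geq1}$. Then
$$\nu=X_1\delta_{T_1}+(1-X_1)\nu^*.$$
Under $\p_x$, the measure $\nu^*$ is independent of $X_1$. By the Markov property, its law given $T_2=y$ is the law of $\nu$ under $\p_y$.

\vskip .1cm
{\it Fact 3.} For $k\geq1$, the matrix $I-G/k=\frac{\theta+k}{k}\big(I-\frac{\theta}{\theta+k}Q\big)$ is invertible on $\ell^\infty(\XX)$ by the geometric series, since $Q$ has norm $1$.

\begin{prop}
\label{prop_rec}
Let $f:\XX\to\mathbb R$ be bounded, and put $m_k(x)=\E_x\big[\nu(f)^k\big]$. Then, for $k\geq1$,
\begin{equation}
\label{eq_rec}
(I-G/k)\,m_k=D(f)\,m_{k-1}.
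\end{equation}
\end{prop}

\begin{proof}
Fix $x$, and write $a=f(x)$, $W=\nu(f)$ and $W^*=\nu^*(f)$. By Fact 2, under $\p_x$,
$$W-a=(1-X_1)(W^*-a),$$
where the factors are bounded and independent. Fact 1 therefore gives
$$(\theta+j)\,\E_x\big[(W-a)^j\big]=\theta\,\E_x\big[(W^*-a)^j\big],\qquad j\geq0.$$
This says that
\begin{equation}
\label{eq_poly}
\E_x\big[\theta\,p(W)+(W-a)\,p'(W)\big]=\theta\,\E_x\big[p(W^*)\big]
\end{equation}
when $p(w)=(w-a)^j$. By linearity, \eqref{eq_poly} holds for every polynomial $p$. Take $p(w)=w^k$. Since $\E_x[(W^*)^k]=(Qm_k)(x)$ by Fact 2, we get
$$(\theta+k)\,m_k(x)-k\,f(x)\,m_{k-1}(x)=\theta\,(Qm_k)(x).$$
As $G=\theta(Q-I)$, dividing by $k$ gives the $x$th entry of \eqref{eq_rec}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_moments}.}
Each $m_k$ is bounded, by $\|f\|_\infty^k$, and $m_0=\vec 1$. So \eqref{eq_rec} and Fact 3 give
\begin{equation}
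\label{eq_power}
\E_x\big[\nu(f)^k\big]=e_x^T\left[\prod_{j=1}^k\Big((I-G/j)^{-1}D(f)\Big)\right]\vec 1.
\end{equation}
Take $f=\sum_{i=1}^nt_i1_{A_i}$ with $t_i\in\mathbb R$, so that $\nu(f)=\sum_it_i\nu(A_i)$ and $D(f)=\sum_it_iD(A_i)$. Both sides of \eqref{eq_power} are then polynomials in $t_1,\ldots,t_n$. The coefficient of $t_1^{k_1}\cdots t_n^{k_n}$ on the left is $\#\mathbb S(\vec k)\,\E_x\big[\prod_i\nu(A_i)^{k_i}\big]$, and on the right it is the sum over $\sigma\in\mathbb S(\vec k)$ in \eqref{eq_main}. Equating them proves the theorem.
\qed

\end{document}
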